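# Which Criterion Matters More? The Limits of Reliably Comparing Evaluation Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviewers, clinicians and customers combine scores on several criteria into an overall score, and analysts often ask which criterion counts for more. Kitch and Shah (2026) showed that linear regression can reverse the answer when preferences are monotone but nonlinear and the sample is imbalanced. We determine how far any method can repair this.

Suppose one criterion matters at least as much as another at every input, with average difference $\varepsilon$. With $d\ge3$ criteria and a fine rating scale, naming that criterion takes order $\varepsilon^{-2}$ evaluations if the distribution of criteria scores is known. It takes order $\varepsilon^{-(d+2)/2}$ if the distribution is unknown but within constant factors of uniform. Our main result is that under the assumption of Kitch and Shah, which bounds the distribution only from below, it takes order $\varepsilon^{-d}/\log(1/\varepsilon)$. This holds even when 99% of the sample is uniform. We also show that a method protected against false conclusions must be polynomially less sensitive than linear regression when preferences really are linear. We find each rate up to constants for every size of rating scale.

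## 1 Introduction

Many evaluations consist of criteria scores and an overall score. A reviewer rates a paper's soundness and contribution and then recommends a decision. A traveler rates a hotel's service and location and then rates the stay. Program chairs and hotel managers who collect such data ask the same question: *which criterion do the evaluators care about more?*

Kitch and Shah (2026), henceforth KS, assume only that the overall score is a coordinate-wise non-decreasing (isotonic) function of the criteria. Their Proposition 4.3 shows that, on an imbalanced sample, least squares can give the larger coefficient to the less important criterion, or to one of two equally important criteria. They then propose an estimator for general isotonic preferences. By their Theorem 5.1(a), it loses essentially nothing in estimation error when preferences are linear.

This suggests two hopes. A better method might remove the reversal cheaply, since only one bit has to be learned. And the protection might again be free for linear preferences. We show that both hopes fail in general.

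**Our approach.** We keep the model of KS and their notion of importance: criterion 1 dominates criterion 2 if, given two scores, it is always at least as good to have the higher one on criterion 1. We assume that one criterion dominates the other and ask how large the difference must be for some algorithm to tell which. Our lower bounds therefore cover every importance index computed from the data, including regression coefficients and Shapley values.

**Our contributions.**

*Problems for every algorithm.*

- *Naming the dominant criterion.* With $N$ evaluations and a fine rating scale, differences of order $(N\log N)^{-1/d}$ can be reversed for any algorithm (Theorem 1).
- *The cost of reliability.* A method that avoids false conclusions for all isotonic preferences can need a difference of order $N^{-\max\{2/(d+2),\,1/4\}}$ on exactly linear preferences, where regression needs $N^{-1/2}$ (Theorem 2).
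- *Many criteria.* On any rating scale, a constant difference can require exponentially many evaluations in $d$ (Proposition 3).

*Algorithmic solution.* We give simple rules that match Theorems 1 and 2 up to constants (Theorem 4).

## 2 Related work

The closest result is Proposition 4.3 of KS, which concerns one estimator and two binary criteria. Their notion of dominance extends the desirability relation for simple games (Isbell, 1958). We know of no earlier minimax analysis of this comparison.

Our problem resembles finding the sign of a treatment effect, with the exchange of two scores as the treatment. Robins et al. (2009) prove lower bounds for such functionals by correlating perturbations of the design and the regression function. Zeng et al. (2024) study $D$ discrete covariate values. They prove a lower bound of order $D/(N\log N)$ for estimating an average effect and attain error $\sqrt D/N+N^{-1/2}$ for homogeneous effects. Our rate for designs bounded on both sides follows these ideas and serves as a benchmark.

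Lower bounds for estimation do not give our main result, because under dominance *every* positively weighted average of local differences has the right sign. Moreover, Theorem 4 shows that no construction with a bounded design can give it.

A design bounded only from below amounts to a uniform sample mixed with extra, correctly scored items. Seemingly helpful additions can make inference harder (Moitra et al., 2016). For classes of finite VC dimension, however, Larsen et al. (2026) show that additions made without seeing the sample leave the optimal learning rate unchanged. In our problem they change the exponent.

We borrow several techniques.

- Moment matching by polynomial duality follows Wu and Yang (2019).
- Aronow and Lopatto (2026) study variance estimation under bounded designs. They turn signed interpolation formulas into priors, and use overlapping bumps and factorization over nearby observations. We use all three devices.
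- The weights in our algorithm resemble the smoothing of Orlitsky et al. (2016).
- The $N^{-1/4}$ residual test is familiar from confidence balls (Baraud, 2004), and limits on honest adaptation appear in Low (1997).
- Proposition 3 uses a standard birthday argument, applied to monotone functions by Rubinfeld and Vasilyan (2023).

The main new ingredient is Lemma A.3. It shows that signed mixtures of symmetric isotonic preferences can imitate nearly arbitrary local data at a bounded cost in sampling mass.

## 3 Model overview

There are $d\ge2$ criteria, each scored in $[m]=\{1,\dots,m\}$ with $m\ge2$. Let $U$ be the uniform distribution on $\mathcal X=[m]^d$. Let $\mathcal F_{\rm ISO}$ be the isotonic functions $\mathcal X\to[0,1]$, and $\mathcal F_{\rm LIN}$ the affine ones among them. We observe
$$y^{(j)}=f(x^{(j)})+w^{(j)},\qquad j\in[N],$$
where $f\in\mathcal F_{\rm ISO}$ and all the $x^{(j)}\sim P$ and $w^{(j)}\sim\mathcal N(0,1)$ are independent. We call $P$ the design.

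### 3.1 Comparing two criteria

Let $\sigma$ exchange the first two coordinates. Define
$$\mathcal F_1=\{f\in\mathcal F_{\rm ISO}: f(x)\ge f(\sigma x)\text{ whenever }x_1>x_2\},\qquad \mathcal F_2=\{f\circ\sigma:f\in\mathcal F_1\}.$$
Symmetric functions, for which $f=f\circ\sigma$, belong to both classes. The *gap* of $f$ is
$$\Delta(f)=\mathbb E_{x\sim U}|f(x)-f(\sigma x)|.$$

Fix $\alpha\in(0,1/2)$. For a class $\mathcal P$ of designs, the *resolution* $\varepsilon^*(\mathcal P)$ is the infimum of those $\varepsilon$ for which some possibly randomized rule outputs $i$ with probability at least $1-\alpha$ whenever $P\in\mathcal P$, $f\in\mathcal F_i$ and $\Delta(f)\ge\varepsilon$.

### 3.2 Sampling assumptions

Fix $p\in(0,1)$ and set
$$\mathcal P_{\rm LOW}=\{P:P\ge pU\},\qquad \mathcal P_{\rm BDD}=\{P:pU\le P\le U/p\}.$$
The first is the assumption in Theorem 5.1(b) of KS, with $p=p_{\min}$. It says that $P=pU+(1-p)P'$ for an arbitrary distribution $P'$. Our rates are
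$$r_{\rm LOW}=\max\Big\{N^{-1/2},\ \min\big\{m^dN^{-3/2},\ (N\log N)^{-1/d}\big\}\Big\},$$
$$r_{\rm BDD}=\max\Big\{N^{-1/2},\ \min\big\{m^{d/2}N^{-1},\ N^{-2/(d+2)}\big\}\Big\}.$$

Except in Proposition 3, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $(d,p,\alpha)$, and $N$ exceeds a threshold depending only on $(d,p,\alpha)$. All statements are uniform in $m$.

## 4 Problems with imbalanced samples

### 4.1 Naming the dominant criterion

We first ask: *how large a gap can imbalance hide from every algorithm?*

**Theorem 1.** The following bounds hold.

(a) $\varepsilon^*(\mathcal P_{\rm LOW})\gtrsim r_{\rm LOW}$.

(b) $\varepsilon^*(\mathcal P_{\rm BDD})\gtrsim r_{\rm BDD}$.

(c) $\varepsilon^*(\{P\})\gtrsim N^{-1/2}$ for each known design $P\in\mathcal P_{\rm LOW}$.

All three bounds are attained in Section 5. They coincide when $d=2$ or $m^d\le N$. The hotel and peer review datasets of KS satisfy $m^d\le N$, although our constants deteriorate when $p$ is small.

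For $d\ge3$, the rates separate once $m^d\gg N$. With six criteria on a fine scale, the required sample sizes in (c), (b) and (a) are of order $\varepsilon^{-2}$, $\varepsilon^{-4}$ and $\varepsilon^{-6}/\log(1/\varepsilon)$.

Part (a) holds with $p=0.99$. An analyst who knew which 99% of the items were sampled uniformly would have resolution $N^{-1/2}$. The other items are scored by the same preference function, yet they change the exponent.

The proof is in Appendix A.1.

*Proof sketch.* We cut the grid into about $N\log N$ small cells. In a constant fraction of them, criterion 1 has an advantage. In the rest, $f$ is symmetric, and the design places extra mass on a few hidden points.

We write the law of the data in an advantaged cell as an approximate signed combination of laws of symmetric cells. This takes three extrapolations. The first turns monotone values into arbitrary ones, the second turns oversampled points into single observations, and the third cancels the uniform part of the design. Moving the negative coefficients to the other side gives a prior on $\mathcal F_1$ whose data are nearly invariant under $\sigma$. Items that coincide exactly, up to $\sigma$, need separate treatment and produce the term $m^dN^{-3/2}$. ∎

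### 4.2 The cost of reliability under linear preferences

Now let a rule output 1, 2 or "undecided". Call it *reliable* on $\mathcal P$ if, for every $P\in\mathcal P$, it outputs 1 with probability at most $\alpha$ when $f\in\mathcal F_2$, and 2 with probability at most $\alpha$ when $f\in\mathcal F_1$. This excludes both failures in Proposition 4.3 of KS.

Let $\varepsilon^*_{\rm LIN}(\mathcal P)$ be the infimum of those $\varepsilon$ for which some reliable rule outputs $i$ with probability at least $1-\alpha$ whenever $P\in\mathcal P$, $f\in\mathcal F_i\cap\mathcal F_{\rm LIN}$ and $\Delta(f)\ge\varepsilon$.

**Theorem 2.** $\ \varepsilon^*_{\rm LIN}(\mathcal P_{\rm LOW})\ge\varepsilon^*_{\rm LIN}(\mathcal P_{\rm BDD})\gtrsim\min\{r_{\rm BDD},N^{-1/4}\}$.

Without the reliability requirement, least squares with an intercept resolves linear gaps of order $N^{-1/2}$ on $\mathcal P_{\rm LOW}$. So for $d\ge3$ and fine scales, the nearly free robustness that KS obtain for estimation does not extend to reliable comparison. The proof is in Appendix A.2.

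*Proof sketch.* We add a symmetric random ripple to a symmetric linear function. The design oversamples crests where $x_1>x_2$ and troughs where $x_1<x_2$. An isolated observation then has exactly the mean it would have under an asymmetric linear function. Only nearby pairs and a slight excess variance reveal the ripple. ∎

### 4.3 Many criteria

Coarse rating scales do not remove the problem when $d$ is large.

**Proposition 3.** Let $p\le1/2$, $m\ge2$ and $d\ge3$. There is $c>0$, depending only on $\alpha$, such that $\varepsilon^*(\mathcal P_{\rm LOW})\ge1/4$ whenever $1\le N\le c(4/3)^{d/4}$. This also holds without noise.

With a known design, a number of evaluations independent of $d$ resolves such a gap (Appendix B.1). The proof is in Appendix A.3.

## 5 Our algorithm and theoretical guarantees

### 5.1 Overview of our algorithm

We compare each small region with its mirror image and weight the comparisons to limit the influence of oversampled regions.

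**Algorithm 1.** The inputs are the data, an integer $k$, and weights $\phi(0),\phi(1),\dots$ with $\phi(0)=0$.

1. Draw $N'\sim{\rm Poi}(N/2)$ and keep the first $N'$ evaluations. If $N'>N$, answer arbitrarily.
2. Replace each $x$ by $\xi=(x-V)/m$, with $V$ independent and uniform on $[0,1)^d$.
3. Partition $(0,1]^d$ into equal half-open cubes $C_u$, $u\in[k]^d$. Let $n_u$ be the number of evaluations in $C_u$ and $\bar y_u$ their mean score, taken as zero if $n_u=0$.
4. Output 1 if the following sum is positive, and 2 otherwise:
$$S=\sum_{u:\,u_1>u_2}\phi(n_u)\,\phi(n_{\sigma u})\,(\bar y_u-\bar y_{\sigma u}).$$

### 5.2 Theoretical guarantees

**Theorem 4.** The bounds of Theorems 1 and 2 are sharp.

(a) $\varepsilon^*(\mathcal P_{\rm LOW})\asymp r_{\rm LOW}$, $\ \varepsilon^*(\mathcal P_{\rm BDD})\asymp r_{\rm BDD}$, and $\varepsilon^*(\{P\})\asymp N^{-1/2}$ for each $P\in\mathcal P_{\rm LOW}$.

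(b) $\varepsilon^*_{\rm LIN}(\mathcal P_{\rm LOW})\asymp\varepsilon^*_{\rm LIN}(\mathcal P_{\rm BDD})\asymp\min\{r_{\rm BDD},N^{-1/4}\}$.

The proof is in Appendix B.

*Proof sketch.* An isotonic function varies by $O(1/k)$ on an average cube. So Algorithm 1 has bias $O(1/k)$, after normalization, if all cubes have comparable expected weight. An oscillating $\phi$ achieves this even when a cube expects only $1/\log N$ observations. For (b), we match items so that monotonicity fixes the sign of the matching error, or we check a linear fit through its residual variance. ∎

## 6 Conclusion

The reversal found by KS affects every method once the gap falls below the resolutions above. For $d\ge3$ and fine scales, an upper bound on the design improves the resolution polynomially, and knowing the design improves it again. Two questions remain open.

- *Dependence on $p$ and $d$.* Our sharp rates treat both as fixed, and we have not optimized the base in Proposition 3.
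- *Unknown noise.* The $N^{-1/4}$ upper bound in Theorem 4(b) uses the known noise variance. We have not determined the rate without it.

# Appendices

## A Supplementary material for Section 4

Throughout, $\gamma=(1-2\alpha)/4$.

### A.1 Proof of Theorem 1

**Proof of part (c).** The linear function $f(x)=a(x_1-1)/(m-1)$ lies in $\mathcal F_1$ and has gap $a(m+1)/(3m)\ge a/3$. Under any fixed design, the Kullback–Leibler (KL) divergence between the samples from $f$ and $f\circ\sigma$ is at most $Na^2/2$. Take $a=cN^{-1/2}$ and apply Pinsker's inequality.

This also proves (a) and (b) when $d=2$ or $m^d<4N$. From now on, assume $d\ge3$ and $m^d\ge4N$.

**Cells.** For an integer $k\le m$ with $k^d\ge4N$, set
$$\ell=\lfloor m/k\rfloor\ge \frac m{2k},\qquad h=\frac1{dk+1},\qquad\lambda=\frac{4N\ell^d}{m^d}\le\frac{4N}{k^d}\le1.$$
Let $u_i(x)=\min\{\lceil x_i/\ell\rceil,k+1\}$, and call $B_u=\{x:u(x)=u\}$ a block.

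The staircase $s(x)=h(\sum_iu_i(x)-d)$ is symmetric and takes values in $[0,1-h]$. It rises by at least $h$ between comparable points in different blocks. Hence $s+g\in\mathcal F_{\rm ISO}$ whenever $g:\mathcal X\to[0,h]$ is isotonic on each block.

A *cell* is a set $B_u\cup\sigma B_u$ with $u\in[k]^d$ and $u_1>u_2$. The number $K$ of cells satisfies $k^d/4\le K\le k^d/2$, so $K\lambda\le2N$. We identify each cell with $\Omega=[\ell]^d\times\{1,2\}$. Here $(z,1)$ is the point of $B_u$ with offset $z$, and $(z,2)$ is its image under $\sigma$. We call $z$ the *site* and the second coordinate the *side*. Let $U_\Omega$ be the uniform distribution on $\Omega$.

**Instances.** An *instance* is a pair $I=(\mu,g)$, where $\mu$ is a measure on $\Omega$ with finite total mass $|\mu|$ and $g:\Omega\to[0,h]$. Let $Q_I$ be the law of a Poisson process with intensity $\mu$ in which each point $\omega$ has an independent mark $\mathcal N(g(\omega),1)$. For a prior $\pi$ on instances, $Q_\pi$ is the corresponding mixture. A superscript $\sigma$ exchanges the two sides.

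Fix $a\in(0,h]$. An instance is:

- *tied* if $g(z,1)=g(z,2)$ and this value is isotonic in $z$;
- *tilted* if $g=g^*$, where $g^*(z,1)=a$ and $g^*(z,2)=0$.

Given a prior $\pi$ on tied and tilted instances, draw one independently for each cell. Outside the cells, use $g=0$ and intensity $2N/m^d$ at each point. This gives a function $f=s+g\in\mathcal F_1$, an intensity $\Lambda$ on $\mathcal X$, and a design $P=\Lambda/|\Lambda|$.

We use three lemmas, which are proved at the end of this section.

**Lemma A.1 (reduction).** Let $\mathcal P$ be $\mathcal P_{\rm LOW}$ or $\mathcal P_{\rm BDD}$. Suppose that:

1. an instance is tilted with probability at least a constant $\beta>0$;
2. $|\mu|\ge\lambda$ always, and $P\in\mathcal P$ with probability at least $1-\gamma$;
3. ${\rm TV}\big(Q_\pi^{\otimes K},(Q_\pi^\sigma)^{\otimes K}\big)\le\gamma$.

Then $\varepsilon^*(\mathcal P)\gtrsim a$. For $\mathcal P_{\rm LOW}$, condition 2 holds if
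$$\mu\ge\tfrac{1+p}2\lambda U_\Omega\ \text{ and }\ |\mu|\ge\lambda\ \text{ always},\qquad \mathbb E_\pi|\mu|\le\Big(1+\frac{\gamma(1-p)}{2p}\Big)\lambda.\tag{1}$$

The *decoy prior* $\pi_R$ picks a uniform site $z$ and returns the tied instance $(\lambda U_\Omega+\delta_{(z,1)}+\delta_{(z,2)},\,0)$. Write $R=Q_{\pi_R}$, and note that $R^\sigma=R$.

**Lemma A.2 (hiding exact matches).** Let $Q,Q'$ be laws of the data in a cell with these properties.

- The locations have the same law under both, a mixture of Poisson processes with intensities at most $2\lambda U_\Omega$.
- Given $M$ locations, the marks under each law are a mixture of $\mathcal N(v,I_M)$ with $v\in[0,a]^M$.
- These two conditional laws agree unless two points share a site.

If probability laws $A,B$ satisfy $A-B=t(Q-Q')$ with $t\in[0,1]$, and $A\ge\kappa\lambda R$ with $\kappa>0$, then
$${\rm TV}(A^{\otimes K},B^{\otimes K})\le C\kappa^{-1/2}aN^{3/2}m^{-d}.$$

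For the third lemma, multiply finite signed measures on marked configurations by convolution, so that a product of laws is the law of an independent superposition. This gives a commutative Banach algebra under the total variation norm $\|\cdot\|$, in which probability laws have norm 1. Its unit $\mathbf 1$ is the point mass at the empty configuration.

Let $E_{\omega,v}$ be the law of a single point at $\omega$ with mark $\mathcal N(v,1)$, and let $D_{\omega,v}=E_{\omega,v}-\mathbf 1$. By the definition of a Poisson process,
$$Q_{(\mu,g)}=\exp\Big(\sum_\omega\mu(\omega)D_{\omega,g(\omega)}\Big).\tag{2}$$

**Lemma A.3 (imitation).** Let $n\ge1$ be an integer with $\lambda\le1/(150n)$. Let $M\ge0$, $\omega_1,\dots,\omega_M\in\Omega$ and $v_1,\dots,v_M\in[0,h]$. Suppose that $v_i=v_j$ whenever $\omega_i$ and $\omega_j$ share a site. Then there are finitely many tied instances $I$ with $\mu_I\ge\lambda U_\Omega$, and real numbers $c_I$, such that
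$$\sum_I|c_I|\,|\mu_I|\le C^{M+1}\lambda,\qquad\Big\|\lambda^M\prod_{i=1}^ME_{\omega_i,v_i}-\sum_Ic_IQ_I\Big\|\le C^{M+1}(e^{-n}+h^{2d}).$$

**Proof of part (b).** Take $k=\min\{m,\lceil N^{2/(d+2)}\rceil\}$ and $a=ck^{d/2}/N$. Then $k^d\ge4N$ for large $N$, and $a\le h$ for small $c$. Put $b=(1-p)/2$ and $\beta=b/(1+b)$.

Define a prior $\pi_0$ as follows. Choose one side uniformly to be heavy. Use intensity $(1+b)\lambda U_\Omega$ there and $(1-b)\lambda U_\Omega$ on the other side. Independently, with probability $\beta$, take $g=g^*$. Otherwise take $g\equiv a$ if side 2 is heavy and $g\equiv0$ if side 1 is heavy. Then $|\mu|=\lambda$ and $P\in\mathcal P_{\rm BDD}$ always.

The locations have the same law under $Q_{\pi_0}$ and $Q_{\pi_0}^\sigma$. Suppose a cell contains exactly one point. The posterior probability that its mark has mean $a$ is $\beta+(1-\beta)(1-b)/2=1/2$ on side 1, and $(1-\beta)(1+b)/2=1/2$ on side 2. So the conditional laws of the marks agree when the number of points $M$ is at most one.

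For $M\ge2$, convexity bounds their KL divergence by $Ma^2/2$. Since $\mathbb E[M\,1\{M\ge2\}]\le\lambda^2$, the divergence over all cells is at most $Ka^2\lambda^2/2\le4c^2$. Pinsker's inequality and Lemma A.1 give (b).

**Proof of part (a).** Set
$$n=\lceil2\log N\rceil,\quad k_0=\lceil(600Nn)^{1/d}\rceil,\quad k=\min\{m,k_0\},\quad a=c\min\{m^dN^{-3/2},h\}.$$
As $h\gtrsim(N\log N)^{-1/d}$, it suffices to verify the conditions of Lemma A.1. We choose a small constant $\kappa$ first and $c$ afterwards.

*Case 1: $m<k_0$.* Here $\ell=1$, so any two points in a cell share a site. Take $\pi=(1-\kappa\lambda)\pi_0+\kappa\lambda\pi_R$, with $\pi_0$ defined as above for the present $k$ and $a$. Condition 1 and (1) hold for small $\kappa$. Lemma A.2 applies with $Q=Q_{\pi_0}$, $Q'=Q^\sigma_{\pi_0}$, $A=Q_\pi$ and $B=Q^\sigma_\pi$. It gives condition 3 for small $c$.

*Case 2: $m\ge k_0$.* Now $\lambda\le1/(150n)$. The tilted instance $I^*=(\lambda U_\Omega,g^*)$ has law
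$$Q^*=e^{-\lambda}\sum_{M\ge0}\frac1{M!}\;\mathbb E_{\omega\sim U_\Omega^{\otimes M}}\Big[\lambda^M\prod_{i=1}^ME_{\omega_i,g^*(\omega_i)}\Big].$$
Define a probability law $Q^\circ$ by the same formula, but set all the means to zero on lists in which two points share a site.

Lemma A.3 applies to every list in $Q^\circ$. Since $\sum_MC^{M+1}/M!<\infty$, summing over lists gives countably many tied instances with $\mu_I\ge\lambda U_\Omega$ such that
$$\sum_I|c_I|\,|\mu_I|\le C\lambda,\qquad\Big\|Q^\circ-\sum_Ic_IQ_I\Big\|\le\eta:=C(e^{-n}+h^{2d}).$$
In particular, $\sum_I|c_I|\le C$. Also $K\eta=o(1)$, because $K\lesssim N\log N$ and $Kh^{2d}\le k^{-d}$.

Write $c_I=c_I^+-c_I^-$ in positive and negative parts, and let $I_0=(\lambda U_\Omega,0)$. Define
$$\pi=\kappa\Big(\delta_{I^*}+\sum_Ic_I^-\delta_I+\sum_Ic_I^+\delta_{I^\sigma}+\lambda\pi_R\Big)+\kappa_0\delta_{I_0},$$
where $\kappa_0$ makes the total mass one. For small $\kappa$, we have $\kappa_0\ge0$. An instance is tilted with probability $\kappa$. Moreover $\mathbb E_\pi|\mu|\le(1+C\kappa)\lambda$, so (1) holds for small $\kappa$.

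Let $B=Q_\pi-\kappa(Q^*-Q^\circ)$, which is a probability law. We have
$$B=\kappa\Big(Q^\circ-\sum_Ic_IQ_I\Big)+\Big[\kappa\sum_Ic_I^+(Q_I+Q_I^\sigma)+\kappa\lambda R+\kappa_0Q_{I_0}\Big].$$
The bracket is invariant under $\sigma$, so ${\rm TV}(B,B^\sigma)\le\eta$. Apply Lemma A.2 with $Q=Q^*$, $Q'=Q^\circ$ and $A=Q_\pi$. The triangle inequality gives
$${\rm TV}\big(Q_\pi^{\otimes K},(Q^\sigma_\pi)^{\otimes K}\big)\le2\,{\rm TV}(Q_\pi^{\otimes K},B^{\otimes K})+K\eta\le Cc\kappa^{-1/2}+o(1).$$
This is at most $\gamma$ for small $c$ and large $N$. ∎

We now prove the three lemmas.

**Proof of Lemma A.1.** Each tilted cell contributes $2a\ell^d/m^d$ to the gap. With probability $1-o(1)$, at least $\beta K/2$ cells are tilted, and then $\Delta(f)\ge\varepsilon:=2^{-d-2}\beta a$. The mirrored prior yields $f\circ\sigma\in\mathcal F_2$ and the mirrored design. Both design classes are closed under mirroring.

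Suppose some rule succeeds at gap $\varepsilon$. Observe a Poisson process with intensity $\Lambda$ and scores $\mathcal N(f(x),1)$. As $|\Lambda|\ge2N$, it has at least $N$ points with probability $1-o(1)$. The first $N$, in random order, are a sample from $(P,f)$. Applied to them, the rule errs with probability at most $\alpha+\gamma+o(1)$ under each prior.

After subtracting $s$ from the scores, the data in the cells have law $Q_\pi^{\otimes K}$ or $(Q_\pi^\sigma)^{\otimes K}$. The remaining data are independent of these and have the same law under both priors. So the two error probabilities sum to at least $1-\gamma$. This gives $2\alpha+3\gamma+o(1)\ge1$, contradicting $2\alpha+4\gamma=1$.

Under (1), we have $\Lambda\ge(1+p)NU$. Hence $P\ge pU$ whenever $|\Lambda|-2N\le N(1-p)/p$. The variable $|\Lambda|-2N$ is non-negative with mean at most $\gamma N(1-p)/p$, so Markov's inequality gives condition 2. ∎

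**Proof of Lemma A.2.** List the points in uniformly random order, and put $\lambda_0=\lambda/(2\ell^d)=2N/m^d$. A Poisson process with intensity $\mu$ gives a list of $M$ locations probability $e^{-|\mu|}\prod_i\mu(\omega_i)/M!$.

At most $M^2(2\ell^d)^M\ell^{-d}$ lists of length $M$ have a shared site. Each has probability at most $(2\lambda_0)^M/M!$ under $Q$ and $Q'$. Under $R$ it has probability at least $e^{-3}\ell^{-d}\lambda_0^{M-2}/M!$, as we see by placing the decoy at the shared site.

For $v\in[0,a]^M$,
$$\chi^2\big(\mathcal N(v,I_M)\,\|\,\mathcal N(0,I_M)\big)\le e^{Ma^2}-1\le a^2e^M.$$
By convexity, the conditional mark densities $\varphi,\varphi'$ satisfy $\int(\varphi-\varphi')^2/\varphi_0\le4a^2e^M$, where $\varphi_0$ is the standard normal density. Therefore
$$\int\frac{(dQ-dQ')^2}{dR}\le4e^3a^2\lambda_0^2\sum_{M\ge2}\frac{M^2(4e\lambda)^M}{M!}\le Ca^2\lambda_0^2\lambda^2.$$
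It follows that
$$H^2:=\int(\sqrt{dA}-\sqrt{dB})^2\le\int\frac{(dA-dB)^2}{dA}\le \frac{Ca^2\lambda_0^2\lambda}{\kappa}.$$
Now use ${\rm TV}(A^{\otimes K},B^{\otimes K})\le\sqrt{KH^2}$ and $K\lambda\le2N$. ∎

**Proof of Lemma A.3.** We construct an extrapolation formula and then proceed in three steps.

*An extrapolation formula.* Let $T=1+8n^2$. Suppose a polynomial $q$ of degree at most $n$ satisfies $|q(t)|\le t$ on $[1,T]$, and put $A=|q(0)|$. The polynomial $\tilde q(t)=(q(t)-q(0))/t$ is bounded by $1+A$ on $[1,T]$. Markov's inequality for polynomials gives
$$|\tilde q'|\le\frac{2n^2(1+A)}{T-1}=\frac{1+A}4\quad\text{on }[1,T].$$
But $|\tilde q(1)-\tilde q(2)|\ge A/2-2$. Hence $A\le9$.

So the functional $q(t)/t\mapsto q(0)$ has norm at most 9 on a finite-dimensional subspace of $C[1,T]$. By the Hahn–Banach, Riesz and Carathéodory theorems, there is a finitely supported signed measure $\nu$ on $[1,T]$ with
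$$\int t\,d|\nu|\le9,\qquad\int q\,d\nu=q(0)\quad\text{whenever }\deg q\le n.$$
Since $2\lambda T\le n/e^2$, we have $\sum_{j>n}(2\lambda T)^j/j!\le\sum_{j>n}e^{-j}\le e^{-n}$. Expanding the exponential shows that every $D$ with $\|D\|\le2$ satisfies
$$\Big\|\int e^{\lambda tD}d\nu(t)-\mathbf 1\Big\|\le9e^{-n},\qquad\Big\|\int\frac{e^{\lambda tD}-\mathbf 1}{t}\,d\nu(t)-\lambda D\Big\|\le9e^{-n}.\tag{3}$$

*Step 1: reducing to monotone values.* If $M=0$, take $g=0$ and go to Step 3. Otherwise, let $z_i$ be the site of $\omega_i$. Let $\rho_i\le M-1$ count the distinct sites in the list that precede $z_i$ lexicographically. For $r\in[0,1]$, put
$$v_i(r)=(1-r)h\rho_i/M+rv_i\in[0,h].$$
These values depend only on the site. For $r\le1/(M+1)$ they are non-decreasing in lexicographic order, because $(1-r)h/M\ge rh$. That order extends the coordinate-wise order. So for such $r$, the function
$$g_r(z,\cdot)=\max\big(\{0\}\cup\{v_i(r):z_i\le_{\rm lex}z\}\big)$$
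is tied and satisfies $g_r(\omega_i)=v_i(r)$.

Let $F(r)=\prod_iE_{\omega_i,v_i(r)}$. This is an image of $\mathcal N(v(r),I_M)$, whose mean moves along a line at speed at most $h\sqrt M$. Differentiating the Gaussian density gives
$$\|F^{(j)}(r)\|\le(h\sqrt M)^j\,\mathbb E|{\rm He}_j(G)|\le(h\sqrt M)^j\sqrt{j!},$$
where $G$ is standard normal and ${\rm He}_j$ is the $j$th Hermite polynomial.

Let $J=2d-1$. Take nodes $r_j=j/(J(M+1))$ for $0\le j\le J$, and let $L_j$ be their Lagrange weights at $r=1$. Apply the interpolation remainder formula to the integral of each test function bounded by one. This gives
$$\Big\|F(1)-\sum_jL_jF(r_j)\Big\|\le M^dh^{2d},\qquad\sum_j|L_j|\le\frac{(2J(M+1))^J}{J!}\le C^{M+1}.$$
It therefore suffices to prove the lemma when $v_i=g(\omega_i)$ for a tied $g$.

*Step 2: replacing observations by oversampled points.* Let $D_i=D_{\omega_i,g(\omega_i)}$, and define
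$$\tilde\nu=t^{-1}\nu+\Big(\lambda-\int t^{-1}d\nu\Big)\delta_0,\qquad V_i=\int e^{\lambda tD_i}\,d\tilde\nu(t).$$
Then $\int(1+t)\,d|\tilde\nu|\le28$. By (3), $V_i$ is within $9e^{-n}$ of $\lambda\mathbf 1+\lambda D_i=\lambda E_{\omega_i,g(\omega_i)}$.

*Step 3: inserting the uniform part of the design.* Let $D_0=\sum_\omega U_\Omega(\omega)D_{\omega,g(\omega)}$ and $V_0=\int e^{\lambda tD_0}d\nu(t)$. By (3), $V_0$ is within $9e^{-n}$ of $\mathbf 1$. Telescoping gives
$$\Big\|V_0V_1\cdots V_M-\lambda^M\prod_iE_{\omega_i,g(\omega_i)}\Big\|\le9(M+1)28^Me^{-n}.$$
By (2), the product $V_0\cdots V_M$ is a finite combination, with weights $\nu\otimes\tilde\nu^{\otimes M}$, of the laws $Q_{(\mu,g)}$ with
$$\mu=\lambda t_0U_\Omega+\lambda\sum_{i=1}^Mt_i\delta_{\omega_i},\qquad t_0\ge1,\quad t_i\ge0.$$
These instances are tied and satisfy $\mu\ge\lambda U_\Omega$. Since $|\mu|\le\lambda t_0\prod_{i\ge1}(1+t_i)$, their total cost $\sum_I|c_I||\mu_I|$ is at most $9\cdot28^M\lambda$. ∎

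### A.2 Proof of Theorem 2

The first inequality holds because $\mathcal P_{\rm BDD}\subseteq\mathcal P_{\rm LOW}$. The two linear functions in the proof of Theorem 1(c) give $\varepsilon^*_{\rm LIN}(\mathcal P_{\rm BDD})\gtrsim N^{-1/2}$. It remains to prove a lower bound of order
$$a=c\min\{k^{d/2}/N,\ N^{-1/4}\},\qquad\text{where }k=\min\{m,\lceil N^{2/(d+2)}\rceil\}.$$
Note that $ak\le Cc$.

**The ripple.** Write $\xi=x/m$, and let $\xi^\downarrow$ be $\xi$ with its first two coordinates sorted. Let $\psi(t)=\cos(\pi t/2)$ for $|t|<1$ and $\psi(t)=0$ otherwise, so that $\sum_{v\in\mathbb Z}\psi(t-v)^2=1$. With independent uniform signs $\zeta_v$, define
$$Z(x)=\sum_{v\in\mathbb Z^d}\zeta_v\prod_{i=1}^d\psi(k\xi^\downarrow_i-v_i).$$
Then $Z$ is symmetric, $|Z|\le2^d$, $\mathbb EZ(x)=0$ and $\mathbb EZ(x)^2=1$. A unit step in $x$ changes $Z$ by at most $Ck/m$.

Put $\tau(x)=\xi_1-\xi_2$, $b=(1-p)2^{-d}$ and $L(x)=\frac14+\frac1{2d}\sum_i\xi_i$. Define
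$$P_Z=(1+b\tau Z)U,\qquad f_0=L+aZ,\qquad f_1=L+ab\tau.$$
Since $\tau Z$ is antisymmetric, $P_Z$ has total mass one, and it lies in $\mathcal P_{\rm BDD}$. For small $c$, both functions lie in $\mathcal F_{\rm ISO}$. The function $f_0$ is symmetric, so it lies in $\mathcal F_2$. The function $f_1$ is linear, lies in $\mathcal F_1$, and has gap at least $ab/2$.

**Comparing the data.** Consider $(P_Z,f_0)$ and $(P_Z,f_1)$, each averaged over the signs. The criteria vectors have the same law under both, so we condition on them. Call observation $j$ *isolated* if $\|\xi^{(j)\downarrow}-\xi^{(j')\downarrow}\|_\infty\ge2/k$ for all $j'\ne j$.

The posterior of the signs is proportional to $\prod_j(1+b\tau(x^{(j)})Z(x^{(j)}))$. An isolated observation shares no sign with any other observation. Its value $Z(x^{(j)})$ is therefore independent of all the others under the posterior, and has mean $b\tau(x^{(j)})$.

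For such an observation, $V=f_0(x^{(j)})-f_1(x^{(j)})$ is centered and bounded by $Ca$. Its contribution to the KL divergence of the first model from the second is at most the corresponding $\chi^2$ divergence. With $V'$ an independent copy of $V$, this is $\mathbb Ee^{VV'}-1\le Ca^4$.

By convexity, the other observations together contribute at most $Ca^2$ times their number. Their expected number is at most $CN^2/k^d$, since $P_Z\le2U$ and $k\le m$. The total divergence is thus at most
$$C(Na^4+a^2N^2/k^d)\le Cc^2.$$
For small $c$, the total variation distance is below $1-2\alpha$. A reliable rule outputs 1 with probability at most $\alpha$ in the first model. So it cannot do so with probability $1-\alpha$ in the second. ∎

### A.3 Proof of Proposition 3

Write $x=(x_1,x_2,z)$ and $t(j)=(j-1)/(m-1)$. Draw $M\ge N$ independent uniform points $A^i=(A^i_1,A^i_2,z^i)$. Independent uniform $z,z'$ satisfy $z\le z'$ with probability at most $\rho=(3/4)^{d-2}$. So the $z^i$ are pairwise incomparable, except with probability at most $M^2\rho$.

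On that event, let $f(x)$ be the projection of $t(x_1)$ onto the interval
$$\big[\max\{t(A^i_2):z^i\le z\},\ \min\{t(A^i_2):z^i\ge z\}\big],$$
with $\max\emptyset=0$ and $\min\emptyset=1$. The interval is nonempty because $z^i\le z\le z^j$ forces $i=j$. The function $f$ is isotonic and ignores $x_2$, so $f\in\mathcal F_1$.

We have $f(A^i)=t(A^i_2)$. Also $f(x)=t(x_1)$ unless $z$ is comparable with some $z^i$, and the expected fraction of such $z$ is at most $2M\rho$. When this fraction is at most $1/4$, we have $\Delta(f)\ge\frac34\cdot\frac13=\frac14$. By Markov's inequality, this fails with probability at most $8M\rho$.

Let $P$ be the equal mixture of $U$ and the uniform distribution on the $A^i$. Compare the data with a reference model in which $x$ is uniform and a fresh fair coin sets the mean score to $t(x_1)$ or $t(x_2)$. The two can be coupled to agree unless some $A^i$ is drawn twice, or a draw from $U$ has $z$ comparable with some $z^i$.

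All the exceptional events together have probability at most
$$N^2/M+(M^2+2NM+8M)\rho.$$
Take $M=\lceil2N^2/\gamma\rceil$. This probability is then at most $\gamma$ when $N\le c(4/3)^{d/4}$ and $c$ is small.

A rule that succeeds at gap $1/4$ must therefore output 1 in the reference model with probability at least $1-\alpha-\gamma>1/2$. The mirrored construction has the same reference model, so the rule must also output 2 with probability above $1/2$. This is impossible. The argument does not use the noise. ∎

## B Supplementary material for Section 5

The lower bounds in Theorem 4 are Theorems 1 and 2. For the upper bounds, we treat the sample after Step 1 of Algorithm 1 as exactly Poisson, which changes probabilities by $o(1)$.

After Step 2, $\xi$ has density at least $p$, and at most $1/p$ if $P\in\mathcal P_{\rm BDD}$. Write $f(\xi)$ for $f(\lceil m\xi\rceil)$. This extension preserves monotonicity, dominance and the gap. The counts $n_u$ are independent Poisson variables with means $\lambda_u\ge pN/(2k^d)$.

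### B.1 Proof of Theorem 4(a)

**Known design.** The functional
$$\theta(f)=2\,\mathbb E_U[{\rm sgn}(x_1-x_2)f(x)]$$
equals $\Delta(f)$ on $\mathcal F_1$ and $-\Delta(f)$ on $\mathcal F_2$. The mean of $2\,{\rm sgn}(x_1-x_2)\,y\,U(x)/P(x)$ over the original sample is unbiased for $\theta(f)$, with variance at most $8/(pN)$. Its sign succeeds once $\Delta(f)\ge\sqrt{8/(p\alpha N)}$.

**Mean and variance in Algorithm 1.** By symmetry, let $f\in\mathcal F_1$ and write $\Delta=\Delta(f)$. Put $\Phi(\lambda)=\mathbb E\phi({\rm Poi}(\lambda))$ and $W_u=\Phi(\lambda_u)\Phi(\lambda_{\sigma u})$. Then
$$\mathbb ES=\sum_{u_1>u_2}W_u(\bar f_u-\bar f_{\sigma u}),$$
where $\bar f_u$ is the mean of $f$ on $C_u$ under the design. It differs from the uniform mean $f_u$ by at most the oscillation of $f$ on $C_u$.

The cubes form at most $dk^{d-1}$ chains in direction $(1,\dots,1)$. By monotonicity, the oscillations along each chain sum to at most one. Dominance gives $f_u\ge f_{\sigma u}$ for $u_1>u_2$. Since the cubes with $u_1=u_2$ have total volume $1/k$,
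$$\Delta\le2k^{-d}\sum_{u_1>u_2}(f_u-f_{\sigma u})+1/k.$$
So if $0<W_-\le W_u\le W_+$ for all $u$, then
$$\mathbb ES\ge\tfrac12W_-k^d\Delta-(d+1)W_+k^{d-1}.\tag{4}$$
If $m$ divides $k$, the last term can be dropped. In that case $f$ is constant on each cube, and cubes with $u_1=u_2$ contribute no gap.

Given the locations, each difference $\bar y_u-\bar y_{\sigma u}$ between nonempty cubes has mean in $[-1,1]$ and variance at most 2. Hence
$${\rm Var}\,S\le3\sum_{u_1>u_2}\mathbb E[\phi(n_u)^2]\;\mathbb E[\phi(n_{\sigma u})^2].\tag{5}$$
We combine (4) and (5) with Chebyshev's inequality for three choices of parameters.

*Choice 1.* Let $\phi(j)=1\{j\ge1\}$, and let $k$ be the least multiple of $m$ with $k^d\ge N$. Then $k^d\asymp\max\{N,m^d\}$ and $\mathbb ES\gtrsim N^2\Delta/k^d$. The variance is at most $3\sum_uW_u$, which is $O(N)$ on $\mathcal P_{\rm LOW}$ and $O(N^2/k^d)$ on $\mathcal P_{\rm BDD}$. The resulting resolutions are, respectively,
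$$O\big(\max\{N^{-1/2},m^dN^{-3/2}\}\big)\quad\text{and}\quad O\big(\max\{N^{-1/2},m^{d/2}/N\}\big).$$

*Choice 2.* Keep $\phi$ and take $k=\lceil N^{2/(d+2)}\rceil$, so that $k^d\ge N$. On $\mathcal P_{\rm BDD}$ we have $W_\pm\asymp N^2/k^{2d}$ and ${\rm Var}\,S\lesssim N^2/k^d$. The resolution is $O(1/k+k^{d/2}/N)=O(N^{-2/(d+2)})$. For $d=2$ the same estimates hold on $\mathcal P_{\rm LOW}$, because $c\le W_u\le1$.

*Choice 3.* Let $d\ge3$ and $P\in\mathcal P_{\rm LOW}$. Take
$$t=\frac{\log N}{20},\qquad k=\lfloor(pNt/2)^{1/d}\rfloor,\qquad\phi(j)=1-\frac{(-t)^j}{j!}.$$
Then $\phi(0)=0$, $|\phi|\le2N^{1/20}$ and
$$\Phi(\lambda)=1-e^{-\lambda}J_0(2\sqrt{t\lambda}),$$
where $J_0$ is the Bessel function of order zero. We use the bound $|J_0(z)|\le\sqrt{2/(\pi z)}$ for $z>0$ (Szegő, 1975, Theorem 7.31.2). As $t\lambda_u\ge1$, it gives $0.4\le\Phi(\lambda_u)\le1.6$ for every $u$.

Thus $W_\pm\asymp1$ and ${\rm Var}\,S\lesssim k^dN^{1/5}$. The resolution is $O(1/k+N^{1/10}k^{-d/2})$. The second term is $O(N^{-2/5})$, so the total is $O((N\log N)^{-1/d})$.

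Taking the best applicable choice gives $r_{\rm LOW}$ and $r_{\rm BDD}$. ∎

### B.2 Proof of Theorem 4(b)

Let $P\in\mathcal P_{\rm LOW}$. It suffices to construct a test that fires with probability at most $\alpha/2$ on $\mathcal F_2$, and at least $1-\alpha/2$ on linear $f\in\mathcal F_1$ with a large enough gap. We run this test and its mirror image, and name a criterion when exactly one fires. We give one test for each term of the minimum.

**The rate $r_{\rm BDD}$.** Use Steps 1–3 of Algorithm 1. If $m\ge\lceil N^{2/(d+2)}\rceil$, take $k$ from Choice 2 and set $e=(1,\dots,1)$. Otherwise take $k$ from Choice 1 and set $e=0$. In both cases $k^d\ge N$ and $k^{d/2}/N\asymp r_{\rm BDD}$.

Consider the indices $u$ for which $u+e\in[k]^d$ and $C_u\subseteq\{\xi_1>3/4,\ \xi_2\le1/4\}$. There are $\asymp k^d$ of them. Whenever both $C_u$ and $\sigma C_{u+e}$ are occupied, pair their first observations $(\xi,y)$ and $(\xi',y')$.

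The number $L$ of pairs is a sum of independent indicators with mean $\gtrsim N^2/k^d$, which tends to infinity. So $L\gtrsim N^2/k^d$ with probability $1-o(1)$. The test fires if
$$\sum_{\rm pairs}(y-y')>z_\alpha\sqrt{2L},$$
where $z_\alpha$ is the $1-\alpha/4$ quantile of the standard normal distribution.

If $f\in\mathcal F_2$, then $f(\xi)\le f(\sigma\xi)\le f(\xi')$ for every pair. The test therefore fires with probability at most $\alpha/4$.

If $f\in\mathcal F_1$ is linear, then $x=\lceil m\xi\rceil$ has $x_1-x_2\ge m/4$, so $f(\xi)-f(\sigma\xi)\ge\Delta(f)/4$. The matching error $f(\xi')-f(\sigma\xi)$ is zero when $e=0$. Otherwise, the two grid points differ by at most $3m/k$ in each coordinate, and the slopes of $f$ sum to at most $2/m$. The error is then at most $6/k\lesssim k^{d/2}/N$. So the test has the required power once $\Delta(f)\ge Ck^{d/2}/N$.

**The rate $N^{-1/4}$.** Let $\hat g$ minimize squared error over $\mathcal F_{\rm LIN}$ on the first half of the original sample. Let $\hat R$ be the mean of $(y-\hat g(x))^2-1$ on the second half. Given $\hat g$, this statistic has mean $\|\hat g-f\|^2_{L_2(P)}$ and variance $O(1/N)$. Also
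$$|\theta(\hat g)-\theta(f)|\le2p^{-1/2}\|\hat g-f\|_{L_2(P)}.$$
For a large constant $A$, put $B=2\sqrt{2A/p}$. The test fires if $\hat R\le AN^{-1/2}$ and $\theta(\hat g)>BN^{-1/4}$.

If $f\in\mathcal F_2$, the second condition forces $\|\hat g-f\|^2_{L_2(P)}>2AN^{-1/2}$. The first condition then has probability $O(A^{-2})$.

Now let $f$ be linear. In the variables $(x_i-1)/(m-1)$, members of $\mathcal F_{\rm LIN}$ have bounded coefficients. The empirical squared error is a quadratic in these coefficients, and each of its own coefficients has variance $O(1/N)$. Uniform convergence gives $\mathbb E\|\hat g-f\|^2_{L_2(P)}\lesssim N^{-1/2}$.

With probability $1-O(1/A)$, therefore, $\|\hat g-f\|^2_{L_2(P)}\le AN^{-1/2}/2$ and $\hat R\le AN^{-1/2}$. On this event the test fires whenever $f\in\mathcal F_1$ and $\Delta(f)\ge2BN^{-1/4}$. ∎
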